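# NONPARAMETRIC VARIANCE FUNCTIONS AND INCIDENTAL PARAMETERS IN LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Nonparametric quasi-likelihood rests on estimating the variance of a response as an unknown function of its mean. For the identity link, we characterize the sequences of fixed designs under which this can be done *stably*, that is, with consistency that survives a vanishing mean square error in the linear model. We assume independent responses with bounded average moments of all orders, means with exponential tails, and a Hölder variance function. Stable estimation is possible if and only if the design does not contain, even approximately, order $n$ incidental parameters acting on disjoint sets of observations of bounded size. The condition can hold when the number of parameters is any fixed fraction of $n$ below one. More precisely, every design sequence has a replication number $d$, and mixed moments of means and responses are stably estimable exactly up to degree $d-1$ in the mean. For bounded means and smoothness $s$, the limiting minimax squared error for the variance function is $O(d^{-2s})$, an order attained by one-way layouts. The estimators come from a finite leave-out recursion. As an example, the variance function can be estimated consistently in equispaced trigonometric regression with $0.99n$ terms, but not in cubic spline regression with $0.01n$ terms.

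*Key words and phrases.* Variance function, quasi-likelihood, incidental parameters, many regressors, leave-out estimation, minimax risk.

## 1. Introduction

The quasi-likelihood of Wedderburn (1974) requires only a model for the mean and a variance function, which expresses the variance in terms of the mean. Chiou and Müller (1999) showed that the variance function need not be specified. They smoothed squared residuals against fitted values and proved that the resulting weights serve as well as the true ones; see also Carroll (1982). Because the smoothing is one-dimensional, the method appears indifferent to the number $p$ of predictors. Its justification, however, is that the fitted values converge to the means.

This justification fails when $p$ is proportional to the sample size $n$, as it is in assays with few replicates, fixed effects models and high-resolution signal models. For replicated data, Carroll and Wang (2008) treated the difficulty as one of measurement error. Deconvolution can recover the distribution of many unknown effects when the errors are independent of those effects [Arellano and Bonhomme (2012)], but this assumption excludes a mean–variance relation. Results for link functions and scalar functionals with $p$ proportional to $n$ rely on Gaussian or similar random covariates [Sawaya, Uematsu and Imaizumi (2024); Chen, Liu and Mukherjee (2024)].

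For arbitrary fixed designs, the closest work is that of Kline, Saggio and Sølvsten (2020). They estimate quadratic functionals without bias under unrestricted heteroscedasticity by leaving out one observation at a time. Anatolyev and Sølvsten (2023) estimate products of two variances by leaving out three. Functionals of these low orders do not determine a nonparametric variance function.

Here we ask which designs allow the variance function to be estimated at all. We treat the identity link, with independent responses subject to moment conditions and a Hölder variance function. We require that consistency survive a vanishing error in the linear model. The only obstacle turns out to be the one described by Neyman and Scott (1948): order $n$ parameters, each of which affects essentially a bounded number of observations. In their absence, the variance function and the entire joint distribution of mean and response can be recovered, even when the fitted values are inconsistent. In their presence, neither can.

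The proof rests on unbiased leave-out estimators of every order. Their existence has an algebraic counterpart: products of $k$ distinct coordinates of a linear code span all forms of degree $k$ when $k$ is at most the minimum distance [Tohăneanu (2010)]. The statistical task is to control variance uniformly in $n$ while tolerating exceptional rows and model error. Our lower bounds use moment matching, as in Wang, Brown, Cai and Levine (2008). For binomial replicates, the link between the number of replicates and the attainable resolution appears in Tian, Kong and Valiant (2017).

The model and the replication number are introduced in Section 2, and the estimators in Section 3. Section 4 contains the results, of which Theorem 4.3 is the main one. Examples follow in Section 5, and the proofs are collected in Section 6.

## 2. The model and the replication number

For each $n$, let $X$ be a nonrandom $n\times p$ matrix of rank $p=p(n)$, and let $Q=I-X(X^TX)^{-1}X^T$. We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, and $Q_{SS}$ for a principal submatrix.

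**(M1)** The responses $Y_i=\mu_i+\varepsilon_i$, $1\le i\le n$, are independent, with $E\varepsilon_i=0$ and $E\varepsilon_i^2=\sigma_i^2$, and
$$|Q\mu|^2=\min_\beta|\mu-X\beta|^2\le n\Delta^2 .$$

The exact linear model is the case $\Delta=0$. Allowing a vanishing approximation error is common when there are many regressors [Cattaneo, Jansson and Newey (2018)].

**(M2)** For fixed constants $M\ge3$ and $M_r\ge2^r$,
$$\frac1n\sum_i e^{|\mu_i|/M}\le M,\qquad \frac1n\sum_iE|Y_i|^r\le M_r,\quad r=1,2,\dots.$$

The distributions of the $Y_i$ are otherwise arbitrary and may differ with $i$.

**(M3)** $\sigma_i^2=V(\mu_i)$ for some $V\in\mathcal V$. Here $s>0$ is fixed, and $\mathcal V$ is the class of nonnegative functions on $\mathbb R$ whose Hölder norm of order $s$ on $[-T,T]$ is at most $MT^2$ for all $T\ge1$.

The Hölder norm is the largest of the suprema of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder constant, with exponent $s-\lceil s\rceil+1$, of the last of these.

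The main target is $V$, under (M1)–(M3), with loss
$$\|\hat V-V\|_n^2=\frac1n\sum_i\{\hat V(\mu_i)-V(\mu_i)\}^2 .$$
Two further targets are considered under (M1) and (M2) alone. One is the law $\Gamma_n$ of $(\mu_i,Y_i)$ for a uniformly chosen $i$, with the bounded Lipschitz distance as loss. The other, with absolute error loss, is the mixed moment
$$m_j(f)=\frac1n\sum_i\mu_i^j\,Ef(Y_i).$$
Throughout, $f$ is measurable with $|f(y)|\le1+y^2$.

DEFINITION 2.1. A target with minimax risk $R_n(\Delta)$ is *stably estimable* if $\lim_{\Delta\downarrow0}\limsup_nR_n(\Delta)=0$.

Equivalently, $R_n(\Delta_n)\to0$ for every sequence $\Delta_n\to0$. This includes uniform consistency in the exact model.

An incidental parameter corresponds to a vector in the column space of $X$ with few nonzero entries. Let $\nu_n(k,\delta)$ be the largest number of unit vectors $v$ that have pairwise disjoint supports of size at most $k$ and satisfy $|Qv|^2\le\delta$. Put
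$$\iota_k=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{\nu_n(k,\delta)}n .$$

DEFINITION 2.2. The *replication number* of the design sequence is $d=\min\{k:\iota_k>0\}$, with $d=\infty$ if all $\iota_k$ vanish.

A one-way layout with $d$ observations per group has replication number $d$. Indeed, the group indicators lie in the column space, while $\lambda_{\min}(Q_{SS})\ge1/d$ whenever $|S|<d$. In general, $d$ is an asymptotic form of the minimum distance of the code generated by $X$.

## 3. Leave-out estimation of moments and of the variance function

Let $e$ be the residual vector $QY$ with each entry clipped to $[-K,K]$, where $1\le K\le\infty$. If $Q_{SS}$ is invertible, define for $t\in S$ and $u\notin S$
$$\hat\mu_t^S=Y_t-(Q_{SS}^{-1}e_S)_t,\qquad b_{tu}^S=-(Q_{SS}^{-1}Q_{Su})_t. \tag{3.1}$$
For $K=\infty$, $\hat\mu_t^S=\sum_{u\notin S}b_{tu}^SY_u$ is the least squares prediction computed without the rows in $S$.

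To see the idea, take $\Delta=0$ and $K=\infty$. Then $\hat\mu_i^{\{i\}}$ is unbiased for $\mu_i$ and independent of $Y_i$. The same is true, for $\mu_i^2$, of
$$\big(\hat\mu_i^{\{i\}}\big)^2-\sum_{u\ne i}\big(b_{iu}^{\{i\}}\big)^2\,Y_u\big(Y_u-\hat\mu_u^{\{i,u\}}\big).$$
In general, a product of predictions is biased only through rows that enter it at least twice. The bias therefore has absolutely summable coefficients. It can be estimated by deleting those rows and using a product with fewer predictions.

For $r\ge2$, let
$$h_r(y,x)=(y-x)^r-(-x)^{r-1}(y-x).$$
This polynomial is homogeneous of degree $r$, has degree at most $r-1$ in $x$, and satisfies
$$Eh_r(Y_u,\mu_u)=E\varepsilon_u^r. \tag{3.2}$$

Fix $j\ge1$ and thresholds $\delta_1,\dots,\delta_j\in(0,1]$. A *term* consists of a set $S$ of rows and an expression
$$T=w\,f(Y_i)\,G\,x_{t_1}\cdots x_{t_m}. \tag{3.3}$$
Here $w$ is a nonrandom weight, $i,t_1,\dots,t_m\in S$, the $x_t$ are indeterminates, and $G$ is a monomial of degree $j-m$ in $(Y_t)_{t\in S}$. Terms are generated as follows.

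1. Start with the $n$ terms $n^{-1}f(Y_i)x_i^j$, with $S=\{i\}$.
2. A term is *kept* if $\lambda_{\min}(Q_{SS})\ge\delta_{|S|}$, and *dropped* otherwise.
3. For a kept term (3.3), take each nonempty $A\subset\{1,\dots,m\}$ and each map $u:A\to S^c$ such that $r(v)=|u^{-1}(v)|\ge2$ for all $v\in u(A)$. Expand
$$-w\,f(Y_i)\,G\prod_{l\notin A}x_{t_l}\prod_{l\in A}b^S_{t_l,u(l)}\prod_{v\in u(A)}h_{r(v)}(Y_v,x_v) \tag{3.4}$$
into monomials. These, with the set $S\cup u(A)$, are the *offspring* of $T$. Apply steps 2 and 3 to them.

Terms with different ancestry are counted separately. Every added row lowers the degree in $x$ by at least one, so $|S|+m\le j+1$ throughout. Offspring arise only if $m\ge2$, and they add between $1$ and $m/2$ rows. Hence the recursion stops, and all sets have size at most $j$.

The estimator $\hat m_j(f)$ is the sum of the kept terms, each evaluated at $x_t=\hat\mu_t^S$ for its own set $S$. For fixed $j$ there are $O(n^j)$ terms. We also put $\hat m_0(f)=n^{-1}\sum_if(Y_i)$.

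To estimate $V$, note that for a polynomial $P(x)=\sum_{a\le D}\gamma_ax^a$,
$$\|P-V\|_n^2-\|V\|_n^2=\sum_{a,a'}\gamma_a\gamma_{a'}m_{a+a'}(1)-2\sum_a\gamma_a\{m_a(y^2)-m_{a+2}(1)\}. \tag{3.5}$$
Take finitely many candidates $V_g\in\mathcal V$ with approximating polynomials $P_g$; the choices are given in Section 6. Substitute the moment estimators into (3.5), and let $\hat V$ be the candidate whose polynomial gives the smallest value. This imitates a least squares regression of the true variances on the true means.

## 4. Asymptotic properties

We begin with a bound that is valid for every design. Constants may depend on those in (M2), but never on $n$, $p$ or $X$.

LEMMA 4.1. *Under* (M1) *and* (M2), *for $j\ge1$ and $K<\infty$,*
$$E|\hat m_j(f)-m_j(f)|\le\sum_{h=1}^jC_h\Big\{\frac{\nu_n(h,\delta_h)}n\Big\}^{1/2}+C\big(n^{-1/4}+K^{-1}+K^j\Delta\big),$$
*where $C_h$ depends only on $j,\delta_1,\dots,\delta_{h-1}$, and $C$ only on $j,\delta_1,\dots,\delta_j$.*

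It is essential that $C_h$ does not depend on $\delta_h$. For well-conditioned designs there is a sharper statement.

THEOREM 4.1. *Assume* (M1) *with $\Delta=0$, and* (M2). *Suppose that $\lambda_{\min}(Q_{SS})\ge\delta>0$ whenever $1\le|S|\le j$, and take all $\delta_h=\delta$ and $K=\infty$. Then*
$$E\hat m_j(f)=m_j(f),\qquad \operatorname{var}\hat m_j(f)\le C_{j,\delta}\,\frac{1+\max_i\sigma_i^2}{n}.$$

For example, suppose that $V$ is a polynomial of degree at most $D\ge2$, that the variances are bounded, and that the conditions of the theorem hold for $j=2D-1$. Since $m_{2D}(1)=m_{2D-1}(y)$, all entries of the normal equations for (3.5) are estimated at rate $n^{-1/2}$. So are the coefficients of $V$, provided the eigenvalues of $(m_{a+a'}(1))_{a,a'\le D}$ stay away from zero.

The next result gives the exact meaning of the replication number.

THEOREM 4.2. *Under* (M1) *and* (M2), *for any design sequence, $m_j(f)$ is stably estimable for every $f$ if and only if $j<d$. For $j\ge d$, this fails already for $f(y)=y^2$.*

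We now state the main result.

THEOREM 4.3. *For any design sequence, the following are equivalent:*

(i) *$V$ is stably estimable under* (M1)–(M3);

(ii) *$\Gamma_n$ is stably estimable under* (M1) *and* (M2);

(iii) *$d=\infty$.*

When $d$ is finite, it controls the error that remains in the limit. Let $R_n^b(\Delta)$ be the minimax risk for $V$ under (M1)–(M3) and the further restriction $\max_i|\mu_i|\le1$.

THEOREM 4.4. *There are $c,C>0$, depending only on $s$ and $M$, such that the following hold for every design sequence and every $k\ge1$.*

(a) *$\lim_{\Delta\downarrow0}\limsup_nR_n^b(\Delta)\le Cd^{-2s}$.*

(b) *For every $\Delta>0$, $\limsup_nR_n^b(\Delta)\ge c\,\iota_kk^{-2s}$. In the exact model,*
$$\limsup_nR_n^b(0)\ge ck^{-2s}\limsup_n\nu_n(k,0)/n .$$

(c) *If the column space contains the indicators of a partition of the rows into groups of size at most $k$, then $\liminf_nR_n^b(0)\ge ck^{-2s}$.*

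Thus the limiting risk of a one-way layout with $d$ replicates has exact order $d^{-2s}$. Up to a constant, no design with replication number $d$ does worse, whether or not it contains any replicates.

In quasi-likelihood fitting, a scoring step is a weighted least squares fit with weights $1/V(t_i)$ at the current fitted values $t_i$. Such a step can be reproduced without knowing $V$.

COROLLARY 4.1. *Let $d=\infty$, and assume* (M1)–(M3) *with a given sequence $\Delta_n\to0$ and a fixed $V$. Let $V$ be positive on a compact interval $J$, each subinterval of which contains an asymptotically positive fraction of the means. Then $\hat V$ can be chosen so that $\sup_J|\hat V-V|\to_p0$. Uniformly in $t_1,\dots,t_n\in J$, the fitted vectors obtained with weights $1/\hat V(t_i)$ and $1/V(t_i)$ differ by $o_p(n^{1/2})$ in Euclidean norm.*

Three questions are not settled here. We do not treat nonlinear links, and we do not determine the best rate for $\hat V$ when $d=\infty$. Also, if one requires consistency only at $\Delta=0$, then $d=\infty$ remains sufficient, but our lower bounds cover only exact incidental parameters.

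## 5. Examples

Vectors with disjoint supports are orthogonal, so $(1-\delta)\nu_n(k,\delta)\le\operatorname{tr}(I-Q)=p$. Hence $p=o(n)$ implies $d=\infty$. At the other extreme, $\sum_iQ_{ii}=n-p$ shows that $\limsup p/n=1$ implies $d=1$. Between these extremes, the dimension does not decide the matter.

EXAMPLE 5.1 (Sparse designs). Suppose that each row of $X$ has at most $a$ nonzero entries, with $a$ fixed. This covers a fixed number of crossed factors, paired comparisons, and B-splines of fixed order.

If $p\ge\gamma n$, at least half of the columns have at most $k=\lceil2a/\gamma\rceil$ nonzero entries. Each of these overlaps at most $ak$ columns, so greedy selection gives $\nu_n(k,0)\ge\gamma n/(2ak)$. By Theorems 4.3 and 4.4(b), $V$ has a uniformly consistent estimator in the exact model if and only if $p=o(n)$.

EXAMPLE 5.2 (Dense designs). Let $p\le\gamma n$ with $\gamma<1$, and condition on a design with i.i.d. centered, nondegenerate normal rows. Its column space is uniformly distributed. For a fixed unit vector $v$, the variable $v^TQv$ therefore has a beta distribution, exponentially concentrated at $1-p/n$.

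Applying this to coordinate vectors and their normalized pairwise sums gives, almost surely,
$$\max_{t,u}\big|Q_{tu}-(1-p/n)1_{\{t=u\}}\big|\to0 .$$
So $d=\infty$, and Theorem 4.1 applies for every fixed $j$ and all large $n$.

EXAMPLE 5.3 (Trigonometric regression). Let the columns be $1$, $\cos(2\pi lt/n)$ and $\sin(2\pi lt/n)$ for $1\le l\le(p-1)/2$, where $t=1,\dots,n$ and $p\le\gamma n$ with $\gamma<1$. We use a recurrence argument in the manner of Turán (1984).

Let $v$ be supported on a set $S$ of size $k$. Put $z_t=e^{2\pi\mathrm it/n}$ and $\tilde v(l)=\sum_tv_tz_t^l$. Then $n|Qv|^2$ is the sum of $|\tilde v(l)|^2$ over $n-p$ consecutive frequencies. Let $h=\lfloor(n-p)/k\rfloor$, and write $\prod_{t\in S}(1-z_t^{-h}x)=1+\sum_{a=1}^kc_ax^a$. Then
$$\tilde v(l)=-\sum_{a=1}^kc_a\tilde v(l+ah),\qquad\sum_a|c_a|\le2^k .$$
The norm of $\tilde v$ on a block of $h$ consecutive frequencies is thus at most $2^k$ times its largest norm on the next $k$ blocks. Start from $k$ adjacent blocks among the $n-p$ frequencies and move backward $\lceil n/h\rceil$ times. This gives $|v|^2\le C_{k,\gamma}|Qv|^2$ for large $n$.

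Hence $d=\infty$, and Theorem 4.1 applies for every $j$. The signal-dependent noise level of a band-limited signal can therefore be estimated at any oversampling ratio above one. By Example 5.1, this is impossible for splines whose dimension is a fixed positive fraction of $n$.

## 6. Proofs and auxiliary results

Since $Q$ is an orthogonal projection, the matrix $(Q_{tu}^2)$ has row and column sums at most one. This is used repeatedly.

LEMMA 6.1. *For $h\le j$ there is $W_h$, depending only on $j,\delta_1,\dots,\delta_{h-1}$, such that for every row $v$,*
$$\sum_{T:\ |S|=h,\ v\in S}|w|\le\frac{W_h}n .$$
*The sum includes both kept and dropped terms.*

PROOF. We may take $W_1=1$. Put $q(S,u)=\sum_{t\in S}Q_{tu}^2$, so that $q(S,u)\le1$ and $\sum_uq(S,u)\le j$. For a kept term, (3.1) gives $|b^S_{tu}|\le\delta_{|S|}^{-1}q(S,u)^{1/2}$.

Each new row occurs at least twice in (3.4). The offspring that add a given set $U$ of rows therefore have total absolute weight at most
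$$B\,|w|\prod_{u\in U}q(S,u),$$
where $B$ depends only on $j$ and $\delta_{|S|}$. The sum of the product over all $U$ is at most $e^j$. Its sum over all $U$ containing $v$ is at most $e^jq(S,v)$. So the offspring whose set contains $v$ have total absolute weight at most
$$Be^j|w|\Big(1_{\{v\in S\}}+\sum_{t\in S}Q_{tv}^2\Big).$$
Sum over the parents with $|S|<h$. By induction, the result is at most $2e^j(\max B)(W_1+\dots+W_{h-1})/n$. □

We next record some moment bounds. Let $r=2j+6$ and
$$N_t=1+\|Y_t\|_{L^r}+\Big(\sum_uQ_{tu}^2\|Y_u\|_{L^r}^2\Big)^{1/2}.$$
The Marcinkiewicz–Zygmund and Minkowski inequalities give $\|(Q\varepsilon)_t\|_{L^r}\le CN_t$. This remains true when any $\varepsilon_v$ is replaced by zero. By (M2) and Jensen's inequality, $n^{-1}\sum_tN_t^a$ is bounded for each $a$.

For a set or tuple $\tau$ of rows, write $N_\tau=\max_{t\in\tau}N_t$. For any weighted family of such sets,
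$$\max_v\sum_{\tau\ni v}|w_\tau|\le\frac Wn\quad\text{implies}\quad\sum_\tau|w_\tau|N_\tau^a\le\frac Wn\sum_tN_t^a\le C_{a,j}W. \tag{6.1}$$

Let $F(z)$ be the statistic $\hat m_j(f)$ with a vector $z$ in place of $e$. Multiplying out (3.1) gives
$$F(z)=\sum_\tau w_\tau f(Y_{\tau_0})\prod_{l=1}^jZ_{\tau l},\qquad\max_v\sum_{\tau\ni v}|w_\tau|\le\frac Cn. \tag{6.2}$$
Here $\tau=(\tau_0,\dots,\tau_j)$ runs over a finite family with repetitions, and each $Z_{\tau l}$ is either $Y_{\tau_l}$ or $z_{\tau_l}$. The weight bound follows from Lemma 6.1, because the entries of $Q_{SS}^{-1}$ are at most $1/\delta_{|S|}$ in modulus for kept terms. We first study the unobservable statistic $F(Q\varepsilon)$.

LEMMA 6.2. *With $C_h$ as in Lemma* 4.1,
$$|EF(Q\varepsilon)-m_j(f)|\le\sum_{h=1}^jC_h\{\nu_n(h,\delta_h)/n\}^{1/2}.$$
*If no term is dropped, the left side is zero.*

PROOF. For a term $T$, let $\theta(T)$ be the expectation of (3.3) at $x=\mu$. With $Q\varepsilon$ in place of $e$, the prediction (3.1) becomes
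$$\tilde\mu_t^S=\mu_t+\sum_{u\notin S}b^S_{tu}\varepsilon_u,$$
which is independent of $(Y_t)_{t\in S}$. Expand $\prod_l\tilde\mu^S_{t_l}$. A summand in which some $\varepsilon_v$ occurs exactly once has mean zero, so
$$E\prod_l\tilde\mu^S_{t_l}=\prod_l\mu_{t_l}+\sum_{A,u}\ \prod_{l\notin A}\mu_{t_l}\prod_{l\in A}b^S_{t_l,u(l)}\prod_{v\in u(A)}E\varepsilon_v^{r(v)},$$
with $A$ and $u$ as in step 3. By (3.2), (3.4) and independence, the expected contribution of a kept term $T$ is $\theta(T)$ minus the sum of $\theta$ over its offspring. Summation over the kept terms telescopes to
$$EF(Q\varepsilon)=m_j(f)-\sum_{T\text{ dropped}}\theta(T).$$

Take a family of vectors attaining $\nu_n(h,\delta_h)$. Their supports cover at most $h\nu_n(h,\delta_h)$ rows. The set of any dropped term with $|S|=h$ meets these rows, since otherwise an eigenvector of $Q_{SS}$ could be added to the family. By Lemma 6.1, such terms have total absolute weight at most $hW_h\nu_n(h,\delta_h)/n$.

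Hölder's inequality gives $|\theta(T)|\le|w|N_S^{j+2}$. The Cauchy–Schwarz inequality and (6.1), with $W=W_h$, complete the proof. □

LEMMA 6.3. $\operatorname{var}F(Q\varepsilon)\le C(1+\max_v\sigma_v^2)/n$.

PROOF. Write $F=F(Q\varepsilon)$. For each row $v$, decompose
$$Z_{\tau l}=Z^v_{\tau l}+\lambda_{\tau l}(v)\varepsilon_v,$$
where $Z^v_{\tau l}$ does not involve $Y_v$, and $\lambda_{\tau l}(v)$ is the $(\tau_l,v)$ entry of $I$ or of $Q$. Put $\omega_\tau(v)=1_{\{\tau_0=v\}}+\sum_l\lambda_{\tau l}(v)^2$. By (6.2),
$$\sum_v\omega_\tau(v)\le j+1,\qquad\sum_\tau|w_\tau|\omega_\tau(v)\le C/n .$$
Define $\rho_v=\sum_\tau|w_\tau|\omega_\tau(v)(N_\tau+N_v)^{j+3}$. The Cauchy–Schwarz inequality and (6.1) give
$$\sum_v\rho_v^2\le\frac Cn\sum_{v,\tau}|w_\tau|\omega_\tau(v)\big(N_\tau^{2j+6}+N_v^{2j+6}\big)\le\frac Cn. \tag{6.3}$$

The following two variables are independent of $Y_v$:
$$F^v=\sum_{\tau_0\ne v}w_\tau f(Y_{\tau_0})\prod_lZ^v_{\tau l},\qquad
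\Lambda_v=\sum_{\tau_0\ne v}w_\tau f(Y_{\tau_0})\sum_l\lambda_{\tau l}(v)\prod_{l'\ne l}Z^v_{\tau l'} .$$
Define $\Lambda_v^*$ like $\Lambda_v$, but summing over all $\tau$ and using $Z$ in place of $Z^v$. Expand $F-F^v-\varepsilon_v\Lambda_v$ and $\Lambda_v^*-\Lambda_v$ in powers of $\varepsilon_v$. Every summand either has $\tau_0=v$ or contains at least two factors $\lambda_{\tau l}(v)$. Since $|\lambda_{\tau l}(v)|\le1$, Hölder's inequality yields
$$\|F-F^v-\varepsilon_v\Lambda_v\|_{L^2}+\sigma_v\|\Lambda_v^*-\Lambda_v\|_{L^2}\le C\rho_v. \tag{6.4}$$

The vector $\Lambda^*$ has the form $\xi+Q\xi'$. Here $\xi_t$ is the sum of $w_\tau f(Y_{\tau_0})\prod_{l'\ne l}Z_{\tau l'}$ over the pairs $(\tau,l)$ for which the factor $Z_{\tau l}$ is $Y_t$. Likewise, $\xi'_t$ is the sum over the pairs for which it is $z_t$. Hence
$$E|\Lambda^*|^2\le2E|\xi|^2+2E|\xi'|^2\le C\sum_t\Big(\sum_{\tau\ni t}|w_\tau|N_\tau^{j+2}\Big)^2\le\frac Cn, \tag{6.5}$$
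again by the Cauchy–Schwarz inequality, (6.1) and (6.2).

The Efron–Stein inequality states that $\operatorname{var}F\le\sum_vE(F-F^v)^2$ whenever $F^v$ is a function of the observations other than $Y_v$ [Boucheron, Lugosi and Massart (2013), Theorem 3.1]. As $E(\varepsilon_v\Lambda_v)^2=\sigma_v^2E\Lambda_v^2$, the result follows from (6.3)–(6.5). □

PROOF OF LEMMA 4.1. By (M2), $\max_v\sigma_v^2\le(nM_4)^{1/2}$. So $F(Q\varepsilon)$ has standard deviation at most $Cn^{-1/4}$, and Lemma 6.2 bounds its bias. It remains to compare it with $\hat m_j(f)=F(e)$.

Let $e'$ be $Q\varepsilon$ clipped to $[-K,K]$. Then
$$|e'_t-(Q\varepsilon)_t|\le(Q\varepsilon)_t^2/K,\qquad|e_t-e'_t|\le|(Q\mu)_t| .$$
Replacing the factors in (6.2) one at a time gives
$$E|F(e')-F(Q\varepsilon)|\le\frac CK\sum_\tau|w_\tau|N_\tau^{j+3}\le\frac CK$$
and
$$E|F(e)-F(e')|\le CK^j\sum_\tau|w_\tau|N_\tau^{j+2}\sum_l|(Q\mu)_{\tau_l}|\le CK^j\Delta .$$
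The last step uses the Cauchy–Schwarz inequality, (6.1), and the bound $\sum_\tau|w_\tau|(Q\mu)_{\tau_l}^2\le C|Q\mu|^2/n$. □

PROOF OF THEOREM 4.1. No term is dropped, and $e=Q\varepsilon$. Apply Lemmas 6.2 and 6.3. □

For the lower bounds, let $c_1,\dots,c_\nu$ be vectors with disjoint supports $S_g$ of size at most $k$, such that $|Qc_g|^2\le\delta|c_g|^2$. Scale each so that its entries lie in $[-1,1]$ and one designated entry equals $1$. Let $\kappa n\ge\nu$ be the total number of entries of modulus one. Below, $\delta/\Delta^2$ is read as zero if $\delta=0$.

Both constructions take $\mu=\sum_g\alpha_gc_g$, with $\alpha_g$ i.i.d. from a symmetric law $\Pi$ on $[-1,1]$. Then $E|Q\mu|^2\le\sum_g|Qc_g|^2\le\delta n$. Thus (M1) fails with prior probability at most $\delta/\Delta^2$.

Given $\mu$, the responses are independent and take values in $\{-2,0,2\}$. For $|x|\le1$ and $2|x|+\frac12\le z\le\frac72$, the law with masses $(z\pm2x)/8$ at $\pm2$ and $1-z/4$ at $0$ has mean $x$ and second moment $z$. All three masses are at least $1/16$, and (M2) holds. Under the prior, the blocks $(Y_t)_{t\in S_g}$ are independent. The law of a block is determined by the moments
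$$E\prod_{t\in S_g}Y_t^{a_t},\qquad a_t\in\{0,1,2\}. \tag{6.6}$$

LEMMA 6.4. *There are positive constants $a_k$ and $A_k$ such that the minimax risk for $m_k(y^2)$ is at least $a_k\nu/n-8\delta/\Delta^2-A_kn^{-1/2}$. This holds even if $|\mu_i|\le1$ and $|Y_i|\le2$ for all $i$.*

PROOF. Let $\Pi$ be uniform, and let $L$ be the Legendre polynomial of degree $k$, so that $|L|\le1$ on $[-1,1]$. Under the prior with sign $\pm$, give the designated row of $S_g$ the second moment $3\pm L(\alpha_g)/2$. Give all other rows the second moment $3$.

The part of (6.6) that depends on the sign is a multiple of $E\alpha^aL(\alpha)$ with $a\le k-1$, which is zero. So the data have the same law under both priors.

Under each prior, $m_k(y^2)$ has standard deviation $O(n^{-1/2})$. Its two prior means differ by $(\nu/n)E\alpha^kL(\alpha)$, and $E\alpha^kL(\alpha)>0$. The average of the two Bayes risks of any estimator is at least half this difference, less $O(n^{-1/2})$. Estimators may be confined to $[-4,4]$, so the event that (M1) fails contributes at most $8\delta/\Delta^2$. □

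For the variance function, one pair of alternatives must be indistinguishable on all the vectors $c_g$ at once. We achieve this with a perturbation that oscillates periodically in $\log|x|$.

LEMMA 6.5. *There are $c>0$, depending only on $s$, and $A_{k,s}<\infty$ such that*
$$R_n^b(\Delta)\ge c\kappa k^{-2s}-9\delta/\Delta^2-A_{k,s}n^{-1/2}.$$

PROOF. Put $r=\lceil s\rceil+1$ and $\eta=1/(rk+2)$. Fix a smooth, compactly supported $\chi$ that equals one on $[-1,1]$. Define
$$V_\pm=2\pm\psi,\qquad\psi(x)=c_0\eta^s\chi(x)x^r\sin\big(\pi\eta^{-1}\log|x|\big),\qquad\psi(0)=0 .$$
The derivatives of $\psi$ of order $a\le\lceil s\rceil$ are continuous and bounded by $Cc_0\eta^{s-a}$. For small $c_0=c_0(s)$, the Hölder norm of $\psi$ is therefore at most $1/2$, and $V_\pm\in\mathcal V$. We use the three-point laws with $z=2+x^2\pm\psi(x)$.

Let $\Pi$ be the law of a variable $\alpha$ with an independent random sign and
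$$|\alpha|=\exp\Big\{-\eta\Big(U+\sum_{a=0}^{rk}B_a\Big)\Big\}\in[e^{-1},1].$$
Here $U$ is uniform on $[0,1]$, $B_a$ is Bernoulli with odds $e^{a\eta}$, and all these variables are independent.

Given $\alpha$, the moment (6.6) is a product of at most $k$ factors. Each factor is $1$, $x$ or $2+x^2\pm\psi(x)$, evaluated at $x=c_{gt}\alpha$. On expansion, every summand that depends on the sign is a constant multiple of
$$\alpha^a\prod_{t\in A}\sin\big(\pi\eta^{-1}\log|c_{gt}\alpha|\big),\qquad a\le rk,\quad|A|\text{ odd}.$$
Changing $B_a$ from $0$ to $1$ multiplies this expression by $-e^{-a\eta}$. Its expectation over $B_a$ is therefore zero. So the data have the same law under $V_+$ and $V_-$.

It remains to account for the randomness of the points at which the loss is evaluated. We may assume $0\le\hat V\le3$, so that the loss is at most $9$. Fix one of the two signs, and let $\pi_g(x)$ be the posterior density of $\alpha_g$ with respect to $\Pi$. For each $x$, the variables $\pi_g(x)$ are independent across $g$, have mean one, and are at most $16^k$.

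By the symmetry of $\Pi$, the posterior expected loss is at least
$$\int(\hat V-V_\pm)^2\,\bar\pi\,d\Pi,\qquad\bar\pi(x)=\frac1n\sum_g\sum_{t:\,|c_{gt}|=1}\pi_g(c_{gt}x).$$
The variable $\bar\pi(x)$ has mean $\kappa$ and variance at most $k^216^{2k}/n$. Hence the Bayes risk is at least
$$\kappa\,E\int(\hat V-V_\pm)^2\,d\Pi-A_{k,s}n^{-1/2}.$$
Average over the two signs, using the equality of the laws of the data. The first term becomes at least
$$\kappa\int\psi^2\,d\Pi\ge\tfrac12\kappa c_0^2e^{-2r}\eta^{2s}.$$
Subtracting $9\delta/\Delta^2$ for the event that (M1) fails gives the result. □

PROOF OF THEOREM 4.2. The case $j=0$ is immediate. Let $1\le j<d$, so that $\iota_1=\dots=\iota_j=0$, and let $\zeta>0$. Choose $\delta_1,\dots,\delta_j$ in this order so that
$$C_h\limsup_n\{\nu_n(h,\delta_h)/n\}^{1/2}\le\zeta .$$
This is possible because $C_h$ involves only the earlier thresholds. Then choose $K$ with $C/K\le\zeta$. As $n\to\infty$ and then $\Delta\downarrow0$, the limit of the bound in Lemma 4.1 is at most $(j+1)\zeta$.

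If $j\ge d$, then $\iota_j>0$. Apply Lemma 6.4 with $k=j$ and $\nu=\nu_n(j,\delta)$. Letting $n\to\infty$ and then $\delta\downarrow0$ gives $\limsup_nR_n(\Delta)\ge a_j\iota_j$ for every $\Delta>0$. □

LEMMA 6.6. *Let $D\ge2$ and $2D<d$. Suppose that the finitely many pairs $(V_g,P_g)$, with $\deg P_g\le D$, satisfy*
$$\min_g\|V_g-V\|_n\le\zeta,\qquad\max_g\|V_g-P_g\|_n\le\zeta$$
*for all $n$ and all admissible $V$ and $\mu$. Then the minimax risk for $V$ satisfies $\lim_{\Delta\downarrow0}\limsup_nR_n(\Delta)\le10\zeta^2$, using only estimators with values in $\mathcal V$.*

PROOF. Let $\mathcal E$ be the largest absolute error, over $g$, in the estimate of (3.5) at $P_g$. The selected index $\hat g$ satisfies $\|P_{\hat g}-V\|_n^2\le4\zeta^2+2\mathcal E$. Hence
$$\|\hat V-V\|_n^2\le10\zeta^2+4\mathcal E .$$
The variable $\mathcal E$ is bounded by a fixed linear combination of absolute errors in moments $m_j(f)$ with $j\le2D$. Apply Theorem 4.2. □

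PROOF OF THEOREM 4.3. Let $d=\infty$. By the Arzelà–Ascoli theorem, $\mathcal V$ is totally bounded in the norm $\sup_x|V(x)|e^{-|x|/(2M)}$. By (M2), $M^{1/2}$ times this norm dominates $\|\cdot\|_n$. Every continuous function of polynomial growth is a limit of polynomials in this norm; this is the classical solution of Bernstein's approximation problem for exponential weights [see Lubinsky (2007)]. Lemma 6.6 thus applies for every $\zeta>0$, which proves (i).

For (ii), let $\mathcal G$ be the set of laws on $\mathbb R^2$ with $\int e^{|x|/M}\,d\Gamma\le M$ and $\int y^2\,d\Gamma\le M_2$. It is weakly compact and contains $\Gamma_n$. Consider the functionals
$$\int x^j\cos(uy)\,d\Gamma,\qquad\int x^j\sin(uy)\,d\Gamma,\qquad j\ge0,\quad u\in\mathbb Q .$$
They are continuous on $\mathcal G$ by uniform integrability. They also separate its points, because the joint characteristic function is analytic in a strip in its first argument.

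By compactness, for each $\zeta>0$ there are finitely many of these functionals and a $\zeta'>0$ such that agreement within $\zeta'$ implies distance at most $\zeta$. Estimate these functionals by Theorem 4.2. From a countable dense subset of $\mathcal G$, select the first law that matches the estimates within $\zeta'/2$, or a fixed law if there is none. If all estimation errors are below $\zeta'/4$, the selected law is within $\zeta$ of $\Gamma_n$. Since the loss is bounded, (ii) follows.

Now let $d<\infty$. Apply Lemma 6.5 with $k=d$ and $\kappa\ge\nu_n(d,\delta)/n$. Letting $n\to\infty$ and then $\delta\downarrow0$ shows that (i) fails. If (ii) held, we could integrate the estimate of $\Gamma_n$ against a bounded Lipschitz function equal to $x^dy^2$ on $[-1,1]\times[-2,2]$. This would contradict Lemma 6.4. □

PROOF OF THEOREM 4.4. By Jackson's theorem, every member of $\mathcal V$ is within $CD^{-s}$, uniformly on $[-1,1]$, of a polynomial of degree $D$ [DeVore and Lorentz (1993), Chapter 7]. For $5\le d<\infty$, apply Lemma 6.6 with $D=\lfloor(d-1)/2\rfloor$ and a finite $D^{-s}$-net of $\mathcal V$ on $[-1,1]$. For $d\le4$, take $\hat V=0$. For $d=\infty$, use Theorem 4.3. This proves (a).

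Part (b) follows from Lemma 6.5 with $\kappa\ge\nu_n(k,\delta)/n$, either letting $\delta\downarrow0$ after $n\to\infty$ or taking $\delta=0$. Part (c) is the case $\delta=0$, $\kappa=1$. □

PROOF OF COROLLARY 4.1. A diagonal argument in Lemma 6.6 gives estimators $\hat V\in\mathcal V$ with $\|\hat V-V\|_n\to_p0$. The class $\mathcal V$ is equicontinuous on $J$, and every cell of a fixed partition of $J$ contains a positive fraction of the means. The convergence is therefore uniform on $J$.

Let $A$ and $B$ be the two diagonal weight matrices, and let $\beta_A$ and $\beta_B$ be the corresponding estimates. With probability tending to one, the weights are bounded above and away from zero, and $\max_i|A_{ii}-B_{ii}|\to_p0$, uniformly in the $t_i$. The normal equations give
$$X(\beta_A-\beta_B)=X(X^TAX)^{-1}X^T(A-B)(Y-X\beta_B).$$
The right side has norm at most $C\max_i|A_{ii}-B_{ii}|\,|Y|$, and $|Y|=O_p(n^{1/2})$ by (M2). □
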